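# One Random Index Is Enough: Answering Any Workload of Subset Counting Queries with Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Under local differential privacy (LDP), a subset counting query can be answered from one bit per user, read at a randomized index. The CRIAD protocol of Ye et al. does this for a single category. Items usually belong to several categories, however, and a collector wants all the counts. We ask how much is lost by looking at only one item per user when the categories overlap arbitrarily.

The loss is small. For every workload, every number $n$ of users and every $\epsilon\le1$, a non-interactive protocol that reads one bit per user has worst-case squared error within a factor $3.5$ of the best $\epsilon$-LDP protocol, which may be biased and fully interactive. With $k$ categories, the factor tends to $1$ as $\epsilon\to0$ and $n\epsilon^2/k\to\infty$. The optimal total squared error is then asymptotic to $\frac{n}{\epsilon^2}\big(\sum_j\sqrt{\deg(j)}\big)^2$, where $\deg(j)$ is the number of categories containing item $j$. For larger budgets, $\lceil\epsilon/3\rceil$ indexes are optimal up to a constant factor outside $O(\epsilon)$ linear combinations of the queries.

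## 1. Introduction

Local differential privacy [2], [3] lets a service learn statistics about its users without being trusted with their data. Often each user holds a set of items, and the statistic of interest is the total number of items held in some category. Ye et al. [1] call this a subset counting query. Their protocol, CRIAD, appends dummies to a user's bit vector and reports the bits at a few hidden random indexes.

Their model allows an item to lie in several categories, but their protocol answers one category at a time. Overlapping categories are common, as in the following two cases.

- A bookstore files each book under a genre, a language and several topics, and wants the sales under every heading.
- A retailer orders its products by price, and wants the sales in every price range.

We call such a family of queries a **workload**. Reading a single bit seems a poor way to answer one. A general protocol can inspect the user's whole set, compute all her counts, and add noise shaped to the way the categories intersect. It can also adapt to earlier reports and trade bias for variance. We show that all these abilities together gain little, whatever the workload.

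**Example.** *A store has $d$ books, each filed under ten categories. Assigning every user to one category gives total squared error about $100\,nd^2/\epsilon^2$. Asking every user about one random book, and crediting the reply to its ten categories, gives about $10\,nd^2/\epsilon^2$. For small $\epsilon$ and large $n$, no LDP protocol improves on the constant $10$, however the categories intersect.*

We first study WRI (Weighted Randomized Index), which samples the index non-uniformly. We then add a linear post-processing step to obtain WRIS (WRI with Shrinkage). Both are built from familiar parts, and what is new is their optimality. Our contributions are three.

- We prove that WRIS with one index is within a factor $3.5$ of optimal for all workloads, all $n$ and all $\epsilon\le1$ (Theorem 5). Earlier guarantees for general workloads lose unbounded factors or restrict the competing protocols.
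- We find the exact leading constant of the optimal error of every workload at high privacy, and show that WRI attains it (Theorem 5). At fixed $\epsilon$, we find the exact worst-case loss of WRI over high-dimensional weighted workloads (Theorem 6). It is about $16\%$ at $\epsilon=1$.
- For $\epsilon\ge1$, we prove that general protocols can beat randomized indexes by more than a constant factor only on a subspace of dimension $O(\epsilon)$ (Theorem 7).

Section 2 defines the problem and reviews existing solutions. Sections 3 and 4 present WRI and WRIS, and Section 5 proves their optimality. Section 6 evaluates the bounds, Section 7 discusses related work, and Section 8 concludes.

## 2. Preliminaries and Problem Definition

### 2.1 Local Differential Privacy

There are $n$ users and $d$ items. User $i$ encodes her set as $x_i\in\{0,1\}^d$, and $X=(x_1,\dots,x_n)$. The users and the collector exchange messages for any finite number of rounds. A user's message depends only on her set, her own coins and earlier messages. The transcript $Y$ includes the public coins and the collector's answer.

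**Definition 1 (Local Differential Privacy).** A protocol satisfies $\epsilon$-LDP if $\Pr[Y\in E\mid X]\le e^\epsilon\Pr[Y\in E\mid X']$ for every event $E$ and all $X,X'$ that differ in one user.

This is the fully interactive model [8], [9]. We use one standard property of it (see [9, Eq. (10)]). Multiplying the densities of the messages and collecting factors by sender gives, with respect to a data-independent measure,

$$p(y\mid X)=\prod_{i=1}^n q_i(y,x_i),\qquad q_i(y,x)\le e^\epsilon q_i(y,x') \tag{1}$$

for all $i,x,x'$ and almost every transcript $y$.

### 2.2 Problem Definition

**Definition 2 (Workload).** A workload is a matrix $A\in\mathbb R^{k\times d}$ with columns $a_1,\dots,a_d$. Its answer is $Q=A\sum_i x_i$. The error of a protocol with output $\tilde Q$ is

$$\mathrm{MSE}=\max_X\ \mathbb E\|\tilde Q-Q\|^2 ,$$

and $\mathrm{OPT}(A)$ is the infimum of this error over all $\epsilon$-LDP protocols with $n$ users.

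For subset counting, $A_{cj}=1$ if category $c$ contains item $j$, and $A_{cj}=0$ otherwise. Then $\|a_j\|=\sqrt{\deg(j)}$. Real entries allow weighted queries. Zero columns are irrelevant and are always deleted.

It is convenient to center the data. Put $z_i=2x_i-\mathbf 1\in\{\pm1\}^d$ and $F=A\sum_i z_i=2Q-nA\mathbf 1$. A squared error for $F$ is four times the corresponding squared error for $Q$.

**Table 1. Notations**

| Symbol | Description |
|---|---|
| $\tau$ | $\tanh(\epsilon/2)$, so that $1-\tau^2=1/\cosh^2(\epsilon/2)$ |
| $L(A)$ | $\sum_j\lVert a_j\rVert$ |
| $\rho(A)$ | $\max_{z\in\{\pm1\}^d}\lVert Az\rVert=\max_{\lVert v\rVert=1}\sum_j\lvert\langle v,a_j\rangle\rvert$ |
| $\lambda$ | a probability vector on the items, with positive entries |
| $M(\lambda)$ | $\sum_j a_ja_j^\top/\lambda_j$ |
| $\psi(W)$ | $\operatorname{tr}\big(W(I-W)^{-1}\big)$, for $0\preceq W\prec I$ |

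### 2.3 Solutions from Existing Work

**Solution 1: One category per user.** Each user picks a category $c$ with probability proportional to its size $|c|$, and reports a privatized random bit from it. For small $\epsilon$, the unbiased estimator has error about $n(\sum_c|c|)^2/\epsilon^2$.

**Solution 2: General linear queries.** Each possible set is treated as one element of a universe of size $2^d$. The collector then uses a factorization [4], [6], projection [5] or numerically optimized [7] mechanism.

### 2.4 Pitfalls of Existing Solutions

The first solution ignores overlaps, and can lose a factor of order $d^2$ (Section 6).

For the second, the known optimality guarantees are partial. Those of [4] concern maximum error and non-interactive protocols, and lose logarithmic factors. Those of [5] are tight when the normalized error per query is constant, but lose polynomial factors as it decreases. Those of [6] concern unbiased non-interactive protocols. None gives a leading constant, or says how much of a user's set must be read.

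## 3. Weighted Randomized Index

This section presents the baseline protocol and compares it with all unbiased local randomizers.

### 3.1 The WRI Protocol

Items with equal columns form a *group*. For subset counting, the groups are the cells of the Venn diagram of the categories. We take $\lambda$ constant on each group. This loses nothing, since averaging $\lambda$ within a group can only decrease $M(\lambda)$ in the semidefinite order. The default choice is $\lambda_j=\|a_j\|/L(A)$, as in Neyman allocation [14].

> **Algorithm 1. Workflow of WRI**
>
> *User side*
> 1. Sample an index $J\sim\lambda$.
> 2. With probability $\tau$, let $b=x_{iJ}$. Otherwise let $b$ be a uniformly random dummy bit.
> 3. Report $b$ and the group of $J$.
>
> *Collector side*
>
> 4. Convert the report of user $i$ into $\xi_i=(2b-1)\,a_J/(\tau\lambda_J)$.
> 5. Return $\tilde Q=\frac12\big(nA\mathbf 1+\sum_i\xi_i\big)$.

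As in CRIAD, the index within the group stays hidden. In effect, a group $G$ is padded with $|G|/(e^\epsilon-1)$ dummy ones and as many dummy zeros. CRIAD uses only dummy ones and suppresses nearly full sets. We need both kinds because Definition 2 allows every set. The bit $b$ has the same law as randomized response [13] applied to $x_{iJ}$.

### 3.2 Privacy and Utility Analysis

Theorem 1 records the basic properties of WRI. Theorem 2 shows that the choices of $\lambda$ nearly dominate all unbiased randomizers.

**Theorem 1.** *WRI satisfies $\epsilon$-LDP, $\mathbb E\xi_i=Az_i$, and $\mathbb E\xi_i\xi_i^\top=M(\lambda)/\tau^2$. With the default $\lambda$,*

$$\mathbb E\|\tilde Q-Q\|^2=\frac{nL(A)^2}{4\tau^2}-\frac14\sum_i\|Az_i\|^2 .$$

*Proof.* The index is independent of the data. Given $J$, each value of $b$ has probability $(1\pm\tau)/2$, and $(1+\tau)/(1-\tau)=e^\epsilon$. The moments follow from $\mathbb E[2b-1\mid J]=\tau z_{iJ}$ and $(2b-1)^2=1$. Finally, the users are independent, and the default $\lambda$ has $\operatorname{tr}M(\lambda)=L(A)^2$. ∎

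Two facts will be used repeatedly. First, for $W\succeq0$, the Cauchy–Schwarz inequality gives

$$\inf_\lambda\operatorname{tr}(WM(\lambda))=L(W^{1/2}A)^2 . \tag{2}$$

Second, suppose that $W$ ranges over a compact convex set, and that a continuous function is convex in $\lambda$ and linear in $W$. Then $\inf_\lambda$ and $\max_W$ can be exchanged, by the minimax theorem [15]. In each use below the outer infimum is attained, because the maximum tends to infinity when some $\lambda_j\to0$.

**Theorem 2.** *Let $\zeta$ be the output of any $\epsilon$-LDP randomizer with $\mathbb E[\zeta\mid z]=Az$ for all $z$. Suppose it has covariance $\Sigma$ on some input $z_0$. Then there is a $\lambda$ with*

$$M(\lambda)/\tau^2\preceq\Big(\frac{e^\epsilon+1}{2}\Big)^2\,\Sigma .$$

*Proof.* Fix $v\in\mathbb R^k$ and let $z^\pm=\pm\operatorname{sign}(A^\top v)$, breaking ties arbitrarily. The output densities on $z^+,z^-,z_0$ are within a factor $e^\epsilon$ of one another. Hence the first two differ by at most $e^\epsilon-1$ times the third. Integrating $\langle v,\zeta-Az_0\rangle$ against this difference gives

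$$2\sum_j|\langle v,a_j\rangle|\le(e^\epsilon-1)\,\mathbb E_{z_0}|\langle v,\zeta-Az_0\rangle| .$$

Average over $v\sim\mathcal N(0,W)$ and cancel the factor $\sqrt{2/\pi}$:

$$2L(W^{1/2}A)\le(e^\epsilon-1)\,\mathbb E_{z_0}\|W^{1/2}(\zeta-Az_0)\|\le(e^\epsilon-1)\sqrt{\operatorname{tr}(W\Sigma)} .$$

Put $c=(e^\epsilon-1)^2/4$. By (2), $\inf_\lambda\operatorname{tr}\big(W(M(\lambda)-c\Sigma)\big)\le0$ for every $W\succeq0$ of trace one. The minimax theorem gives a $\lambda$ with $M(\lambda)\preceq c\Sigma$, and $c/\tau^2=(e^\epsilon+1)^2/4$. ∎

Thus one index matches any unbiased randomizer within $1+O(\epsilon)$ in all directions at once, even on the input most favorable to that randomizer. This does not yet give optimality. When users are few relative to categories, a biased protocol can be far more accurate than WRI.

## 4. WRIS: Weighted Randomized Index with Shrinkage

To cover every population size, we let the collector shrink its estimate and choose $\lambda$ accordingly. We also allow several samples, for use with large budgets.

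### 4.1 Customizing WRI

**Multiple samples.** Each user runs Algorithm 1 independently $s$ times with budget $\epsilon/s$, and $\xi_i$ becomes the average of the $s$ resulting vectors. The effective population size is

$$N=ns\tanh^2\!\big(\epsilon/(2s)\big).$$

For $s=1$ this is $N=n\tau^2$.

**Index distribution.** The set $\mathcal W_N=\{0\preceq W\prec I:\psi(W)\le N\}$ is compact and convex. By (2) and the minimax theorem,

$$\Gamma_N(A):=\min_\lambda\max_{W\in\mathcal W_N}\operatorname{tr}(WM(\lambda))=\max_{W\in\mathcal W_N}L(W^{1/2}A)^2 . \tag{3}$$

We use a minimizing $\lambda$. Finding it is a convex program of size polynomial in $k$ and $d$.

**Shrinkage.** We apply Pinsker's linear filter [16]. Let $\mu_1,\dots,\mu_k$ be the eigenvalues of $M=M(\lambda)$, and choose $\eta>0$ with $\sum_l(\sqrt{\mu_l}/\eta-1)_+=N$. Let $S$ have the same eigenvectors as $M$, with eigenvalues

$$\sigma_l=(1-\eta/\sqrt{\mu_l})_+ , \tag{4}$$

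where $\sigma_l=0$ if $\mu_l=0$.

### 4.2 WRIS: Putting Things Together

> **Algorithm 2. Workflow of WRIS**
> 1. The collector computes $\lambda$ by (3) and $S$ by (4), and broadcasts $\lambda$ and $s$.
> 2. Each user sends $s$ reports as in Algorithm 1, each with budget $\epsilon/s$.
> 3. The collector returns $\tilde Q=\frac12\big(nA\mathbf 1+S\sum_i\xi_i\big)$.

### 4.3 Privacy and Utility Analysis of WRIS

**Theorem 3.** *WRIS satisfies $\epsilon$-LDP and has $\mathrm{MSE}\le n^2\Gamma_N(A)/(4N)$.*

*Proof.* Privacy follows from Theorem 1 by sequential composition. By the same theorem, the total variance of $S\sum_i\xi_i$ is at most $(n^2/N)\operatorname{tr}(S^2M)$.

For the bias, let $\bar z=\frac1n\sum_iz_i$ and $\Lambda=\operatorname{diag}(\lambda)$. Since $\|\Lambda^{1/2}\bar z\|\le1$ and $M=A\Lambda^{-1}A^\top$,

$$\|(I-S)A\bar z\|^2\le\|(I-S)A\Lambda^{-1/2}\|_{\rm op}^2=\max_l(1-\sigma_l)^2\mu_l\le\eta^2 .$$

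The choice of $\eta$ says that $\psi(S)=\sum_l\sigma_l/(1-\sigma_l)=N$, so $S\in\mathcal W_N$. Also $\eta^2=(1-\sigma_l)^2\mu_l$ whenever $\sigma_l>0$. Hence $N\eta^2=\sum_l\sigma_l(1-\sigma_l)\mu_l$, and

$$4\,\mathrm{MSE}\le\frac{n^2}{N}\big(\operatorname{tr}(S^2M)+N\eta^2\big)=\frac{n^2}{N}\operatorname{tr}(SM)\le\frac{n^2}{N}\Gamma_N(A).\qquad∎$$

## 5. Optimality Analysis

Theorem 4 turns every matrix $W$ in (3) into a lower bound for all protocols. Theorems 5 and 6 apply it to one index, and Theorem 7 to several.

### 5.1 Two Lemmas

Let $\gamma$ be a standard normal variable. Define $t=t(\epsilon)>0$ and $\kappa=\kappa(\epsilon)$ by

$$\mathbb E(t-\gamma)_+=e^\epsilon\,\mathbb E(\gamma-t)_+,\qquad \kappa=\frac{\pi t^2}{2\tau^2}. \tag{5}$$

The left side of the first equation increases with $t$ and the right side decreases, so $t$ is unique. The extremal density in the next lemma is the one used by PrivUnitG [10].

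**Lemma 1.**

*(a) Suppose $g\in\mathbb R^k$ has a density $w$ with respect to $\mathcal N(0,I)$ that takes values in some interval $[c,e^\epsilon c]$. Then $\|\mathbb Eg\|\le t$. If $w(g)\propto\exp(\epsilon\mathbf 1\{\langle v,g\rangle>t\})$ for a unit vector $v$, then $\mathbb Eg=tv$.*

*(b) We have $t^2\le\min(\epsilon^2/4,\,2\epsilon)$ and $1\le\sqrt\kappa\le1+t^2/2$. For $\epsilon\le1$, $\sqrt\kappa\le1.08$.*

*Proof.* (a) For a unit vector $v$,

$$\mathbb E[\langle v,g\rangle-t]\le ce^\epsilon\,\mathbb E(\gamma-t)_+-c\,\mathbb E(t-\gamma)_+=0 .$$

The stated density gives equality, and leaves the directions orthogonal to $v$ centered.

(b) Let $\Delta$ be the relative entropy of that density with respect to $\mathcal N(0,I)$. Since $w\le e^\epsilon$, we have $\Delta\le\epsilon$. Hoeffding's lemma, applied to $-\ln w(g)$, gives $\Delta\le\epsilon^2/8$. The Gibbs variational inequality gives $t^2=\mathbb E[t\langle v,g\rangle]\le\Delta+t^2/2$. This proves the bound on $t$.

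Equation (5) is equivalent to $t=\tau\,\mathbb E|\gamma-t|$, so $\sqrt\kappa=\sqrt{\pi/2}\,\mathbb E|\gamma-t|$. The function $x\mapsto\sqrt{\pi/2}\,\mathbb E|\gamma-x|$ is even, equals $1$ at zero, and has second derivative $e^{-x^2/2}$. It therefore lies between $1$ and $1+x^2/2$. For $\epsilon\le1$ this gives $\tau\,\mathbb E|\gamma-0.4|\le0.4622\cdot0.7979\cdot1.08<0.4$. Hence $t<0.4$ and $\sqrt\kappa\le1.08$. ∎

The second lemma is a form of the known contraction bound for LDP channels [20]. We include a proof.

**Lemma 2.** *Let $z$ take finitely many values, and let $Y$ be obtained from $z$ through an $\epsilon$-LDP channel. Every vector function $f=f(z)$ satisfies*

$$\mathbb E\|f-\mathbb E[f\mid Y]\|^2\ge(1-\tau^2)\,\mathbb E\|f-\mathbb Ef\|^2 .$$

*Proof.* Let $p_z$ be the density of $Y$ given $z$, and $p$ its marginal density. The left side equals

$$\frac12\sum_{z,z'}\Pr[z]\Pr[z']\,\|f(z)-f(z')\|^2\int\frac{p_zp_{z'}}{p}.$$

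Without the integral, this expression is $\mathbb E\|f-\mathbb Ef\|^2$. By Cauchy–Schwarz, the integral is at least $(\int\sqrt{p_zp_{z'}})^2$. Privacy gives $p_z+p_{z'}\le2\cosh(\epsilon/2)\sqrt{p_zp_{z'}}$, so it is at least $1-\tau^2$. ∎

### 5.2 A Lower Bound for All Protocols

If a user's bits are independent, her count in a category of size $d$ fluctuates by only $O(\sqrt d)$. We need fluctuations of order $d$, in all categories at once. We obtain them by giving each user a latent Gaussian vector and letting her hold the items on one side of the corresponding hyperplane.

**Theorem 4.** *For $0\preceq W\prec I$, put*

$$\alpha=\sqrt{\frac2\pi}\cdot\frac{n\,L(W^{1/2}A)}{\sqrt{nt^2+\psi(W)}} .$$

*Then*

$$2\sqrt{\mathrm{OPT}(A)}\ \ge\ \max\Big\{\frac{\alpha}{\cosh(\epsilon/2)},\ \ \alpha-\sqrt n\,\rho(A)\Big\}.$$

*Proof.* By continuity, assume $W\succ0$. Let $K=W(I-W)^{-1}$, so that $\operatorname{tr}K=\psi(W)$ and $K^{-1}+I=W^{-1}$. Draw independent vectors $\theta\sim\mathcal N(0,K^{-1})$ and $g_1,\dots,g_n\sim\mathcal N(0,I)$, and set

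$$u_i=\theta+g_i,\qquad z_{ij}=\operatorname{sign}\langle Wa_j,u_i\rangle .$$

The variance of $\langle Wa_j,u_i\rangle$ is $a_j^\top Wa_j$, and so is its covariance with $\langle a_j,g_i\rangle$. Gaussian regression therefore gives

$$\mathbb E\langle Az_i,g_i\rangle=\sqrt{2/\pi}\,\sum_j\sqrt{a_j^\top Wa_j}=\sqrt{2/\pi}\;L(W^{1/2}A). \tag{6}$$

Run any protocol of finite error on these data. Let $\tilde F=2\tilde Q-nA\mathbf 1$ and $F_\theta=\mathbb E[F\mid\theta]$. In this proof, a bar denotes conditional expectation given $(\theta,Y)$.

*Step 1: the posterior.* By (1), the $g_i$ are independent given $(\theta,Y)$, and each has a density as in Lemma 1(a). Hence $\|\bar g_i\|\le t$. For $i\ne l$, conditional independence gives $\mathbb E\langle\bar g_i,\bar g_l\rangle=\mathbb E\langle g_i,g_l\rangle=0$. Also $\mathbb E\langle\bar g_i,K\theta\rangle=\mathbb E\langle g_i,K\theta\rangle=0$. So the vector $T=\sum_ig_i-K\theta$ satisfies

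$$\mathbb E\|\bar T\|^2\le nt^2+\psi(W). \tag{7}$$

*Step 2: estimating $F_\theta$.* The cross-covariance of $T$ with each $u_i$ is $I-KK^{-1}=0$. These vectors are jointly Gaussian, so $T$ is independent of $(u_1,\dots,u_n)$, and hence of $(F,Y)$. Thus $\mathbb E\langle\tilde F,T\rangle=\mathbb E\langle F,T\rangle=0$. Moreover, $g_i$ is independent of $\theta$ and of the other users' data. Therefore

$$
\begin{aligned}
\mathbb E\langle\tilde F-F_\theta,\bar T\rangle&=\mathbb E\langle\tilde F-F_\theta,T\rangle=\mathbb E\langle F_\theta,K\theta\rangle=\mathbb E\langle F,K\theta\rangle\\
&=\mathbb E\Big\langle F,\sum_ig_i\Big\rangle=\sum_i\mathbb E\langle Az_i,g_i\rangle .
\end{aligned}
$$

By (6), (7) and Cauchy–Schwarz,

$$R:=\big(\mathbb E\|\tilde F-F_\theta\|^2\big)^{1/2}\ge\alpha . \tag{8}$$

*Step 3: estimating $F$.* Write $V=F-F_\theta=\sum_iv_i$, where $v_i=Az_i-\mathbb E[Az_i\mid\theta]$. The $v_i$ are orthogonal in $L^2$, so $\mathbb E\|V\|^2\le n\rho(A)^2$. The triangle inequality gives $(\mathbb E\|\tilde F-F\|^2)^{1/2}\ge\alpha-\sqrt n\rho(A)$.

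Given $\theta$, the other users' data are independent of $z_i$, so the channel from $z_i$ to $Y$ is $\epsilon$-LDP. Lemma 2 gives

$$\mathbb E\|v_i-\bar v_i\|^2\ge(1-\tau^2)\big(\mathbb E\|v_i-\bar v_i\|^2+\mathbb E\|\bar v_i\|^2\big).$$

By the conditional independence in Step 1, the $\bar v_i$ are orthogonal, and so are the $v_i-\bar v_i$. Summing over $i$ yields $\mathbb E\|V-\bar V\|^2\ge(\tau^{-2}-1)\,\omega^2$, where $\omega^2=\mathbb E\|\bar V\|^2$. Since $V-\bar V$ is orthogonal to every function of $(\theta,Y)$,

$$
\begin{aligned}
\mathbb E\|\tilde F-F\|^2&=\mathbb E\|\tilde F-F_\theta-\bar V\|^2+\mathbb E\|V-\bar V\|^2\\
&\ge(R-\omega)^2+(\tau^{-2}-1)\,\omega^2\\
&=(1-\tau^2)R^2+(\tau R-\omega/\tau)^2\ \ge\ \alpha^2/\cosh^2(\epsilon/2).
\end{aligned}
$$

Both bounds follow, because $4\,\mathrm{MSE}\ge\mathbb E\|\tilde F-F\|^2$. ∎

### 5.3 Optimality of One Index

**Theorem 5.** *Let $s=1$, $N=n\tau^2$ and $\beta=\sqrt\kappa+\sqrt{\pi k/(2N)}$. The following hold for all $A$, $n$ and $\epsilon$.*

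*(a) WRIS satisfies*

$$\mathrm{OPT}(A)\le\mathrm{MSE}\le\frac{n\,\Gamma_N(A)}{4\tau^2}\le\cosh^2(\epsilon/2)\Big(\kappa+\frac\pi2\Big)\mathrm{OPT}(A).$$

*The factor on the right is less than $3.5$ when $\epsilon\le1$.*

*(b) WRI with the default $\lambda$ satisfies*

$$\mathrm{OPT}(A)\le\mathrm{MSE}\le\frac{nL(A)^2}{4\tau^2}\le\cosh^2(\epsilon/2)\,\beta^2\,\mathrm{OPT}(A).$$

*In particular, for $\epsilon\le1$ and $n\epsilon^2\ge k$, with an absolute implied constant,*

$$\mathrm{OPT}(A)=\Big(1+O\Big(\epsilon^2+\sqrt{\tfrac{k}{n\epsilon^2}}\Big)\Big)\frac{n}{\epsilon^2}\Big(\sum_j\|a_j\|\Big)^2 .$$

*(c) Suppose the error is instead $\max_X\max_c\mathbb E(\tilde Q_c-Q_c)^2$. Then WRI, with $\lambda$ minimizing $\max_cM(\lambda)_{cc}$, is optimal within the factor $\cosh^2(\epsilon/2)\beta^2$.*

*Proof.* The upper bounds on MSE come from Theorems 1 and 3. Since $\frac\pi2nt^2=\kappa N$, Theorem 4 has

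$$\alpha^2=\frac{n^2L(W^{1/2}A)^2}{\kappa N+\frac\pi2\psi(W)} .$$

(a) Take a maximizing $W$ in (3). Then $\alpha^2\ge n^2\Gamma_N(A)/\big((\kappa+\pi/2)N\big)$, and Theorem 4 gives the claim. For $\epsilon\le1$, Lemma 1(b) bounds the factor by $1.2716\,(1.1664+1.5708)<3.5$.

(b) Take $W=wI$ with $0<w<1$. Then

$$\alpha^2=n^2L(A)^2\Big/\Big(\frac{\kappa N}{w}+\frac{\pi k/2}{1-w}\Big).$$

The minimum of the denominator is $(\sqrt{\kappa N}+\sqrt{\pi k/2})^2=N\beta^2$. The best $w$ therefore gives

$$\alpha=\sqrt n\,L(A)/(\tau\beta), \tag{9}$$

and Theorem 4 applies. The last formula follows because $\kappa$, $\cosh^2(\epsilon/2)$ and $4\tau^2/\epsilon^2$ are all $1+O(\epsilon^2)$.

(c) Let $P$ range over nonnegative diagonal matrices of trace one. By (2) and the minimax theorem, $\min_\lambda\max_cM(\lambda)_{cc}=\max_PL(P^{1/2}A)^2$. The error of WRI is at most $n/(4\tau^2)$ times this value. The error of any protocol is at least $\mathrm{OPT}(P^{1/2}A)$, since a maximum dominates a weighted average. Apply (b) to $P^{1/2}A$ for a maximizing $P$. ∎

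The next theorem shows that the term $\kappa$ is a real loss. It concerns workloads with $\rho(A)\ll L(A)$, in which no single direction dominates. For example, $k$ disjoint categories of equal size have $\rho/L=1/\sqrt k$.

**Theorem 6.** *Fix $\epsilon>0$. Along any sequence of instances with $k/n\to0$ and $\rho(A)/L(A)\to0$, WRI with the default $\lambda$ satisfies*

$$\limsup\ \mathrm{MSE}/\mathrm{OPT}(A)\le\kappa .$$

*For some such sequence of real matrices, the ratio tends to $\kappa$.*

*Proof.* Write $L=L(A)$ and $\rho=\rho(A)$. By (9) and the second bound of Theorem 4, $2\sqrt{\mathrm{OPT}(A)}\ge\sqrt n\,\big(L/(\tau\beta)-\rho\big)$. Since $\beta\to\sqrt\kappa$, the upper bound follows.

For sharpness, draw the columns independently and uniformly from the unit sphere. By the uniform law of large numbers, $\rho/L\to\mathbb E|\langle a_1,e_1\rangle|$ almost surely as $d\to\infty$. This expectation is asymptotic to $\sqrt{2/(\pi k)}$. So there are workloads with $k\to\infty$ and $k\rho^2/L^2\to2/\pi$. Take $n=k^2$.

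Compare WRI with PrivUnitG [10]. A user draws a unit vector $v$ with mean $Az/\rho$, draws $g$ from the extremal density of Lemma 1(a), and reports $\rho g/t$. The report is unbiased. It is $\epsilon$-LDP because $w$ takes the same two values for every $v$. Also $\mathbb E\|g\|^2\le k-1+e^\epsilon$. Hence

$$\mathrm{OPT}(A)\le\frac{n\rho^2(k+e^\epsilon)}{4t^2}=(1+o(1))\frac{nL^2}{4\tau^2\kappa}.$$

By Theorem 1, the error of WRI is $(1-o(1))\,nL^2/(4\tau^2)$. ∎

### 5.4 Large Privacy Budgets

For large $\epsilon$, value perturbation can win by an unbounded factor. On a single category of size $d$, the Piecewise Mechanism [12] has error $O(nd^2e^{-\epsilon/2})$. WRIS with $\lceil\epsilon/3\rceil$ samples has error of order $nd^2/\epsilon$ when every user holds half the items.

This advantage is confined to $O(\epsilon)$ directions. It disappears in the *population version* of the problem. There, the $x_i$ are independent draws from an unknown distribution, the target is $nA\,\mathbb Ex_1$, and the error is maximized over distributions.

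**Theorem 7.** *Let $\epsilon\ge1$ and $s=\lceil\epsilon/3\rceil$.*

*(a) In the population version, WRIS is optimal within a factor $22$, for all $A$ and $n$.*

*(b) For every $A$ and $n\ge51$, there is an orthogonal projection $\Pi$ with $\dim\ker\Pi\le101\epsilon$ such that WRIS answers $\Pi A$ with $\mathrm{MSE}\le80\pi\cdot\mathrm{OPT}(A)$.*

*Proof.* We have $N=n\epsilon f(\epsilon/s)$, where $f(x)=\tanh^2(x/2)/x$ and $1\le\epsilon/s\le3$. The function $f$ is unimodal, since $xf'/f=2x/\sinh x-1$ decreases. Both $f(1)$ and $f(3)$ exceed $1/5$, so

$$n\epsilon/5\le N\le n\epsilon . \tag{10}$$

(a) Work with the centered target $nA\,\mathbb Ez_1$, and let $R_*^2$ be its optimal squared error. Random inputs add $\operatorname{Cov}(Az_i)$ to the covariance bound for $\xi_i$. Since $\|S\|_{\rm op}\le1$, the proof of Theorem 3 bounds the error of WRIS by $n^2\Gamma_N(A)/N+n\rho(A)^2$.

Inequality (8) is a lower bound on $R_*$. As $nt^2\le2n\epsilon\le10N$, it gives $n^2\Gamma_N(A)/N\le(11\pi/2)R_*^2$.

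Next consider distributions on $\{z,-z\}$, where $\|Az\|=\rho(A)$. Even without privacy, the minimax squared error for a Bernoulli parameter from $n$ samples is $1/(4(1+\sqrt n)^2)$ [21]. Hence $R_*^2\ge n\rho(A)^2/4$. Finally, $11\pi/2+4<22$.

(b) Restricting to the column space, assume that $A$ has rank $k$; the projection is extended by the identity on the complement. Put $r=32\pi\epsilon\le101\epsilon$ and $H=2n\epsilon$. Then $H\ge r$, because $n\ge51$. If $k\le r$, take $\Pi=0$.

Otherwise, we contract the workload until no direction dominates, using determinant maximization in the manner of Lewis [22]. For a $k\times k$ matrix $B$, define

$$\Phi(B)=\max\{L(CBA):\ \|C\|_{\rm op}\le1,\ \|C\|_F^2\le H\}.$$

Here $C$ may have any number of rows, since only $C^\top C$ matters. The function $\Phi$ is a norm, and $\Phi(DB)\le\|D\|_{\rm op}\Phi(B)$.

Choose $B$ to maximize $|\det B|/\Phi(B)^r$ subject to $\|B\|_{\rm op}\le1$. The objective is homogeneous of degree $k-r>0$, so it extends continuously to $0$ and the maximum is attained. By polar decomposition we may take $0\prec B\preceq I$. Write $\Phi=\Phi(B)$, and let $\Pi$ project onto the eigenspace of $B$ for the eigenvalue $1$.

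*Step 1: the kernel is small.* Let $r'=\dim\ker\Pi$. For small $\delta>0$, the matrix $\big(\Pi+(1+\delta)(I-\Pi)\big)B$ is feasible. Its objective is at least $(1+\delta)^{r'-r}$ times that of $B$. Hence $r'\le r$.

*Step 2: no direction dominates $BA$.* Take a unit vector $v$ with $\sum_j|\langle v,Ba_j\rangle|=\rho(BA)$. For $0<\delta<1$, let $D=(I-\delta vv^\top)^{1/2}$. Since $\det D=\sqrt{1-\delta}$, maximality gives $\Phi(DB)^2\ge(1-\delta)^{1/r}\Phi^2$.

Let $C$ attain $\Phi(DB)$, and form $C'$ by appending the row $\sqrt\delta\,v^\top$ to $CD$. Then $C'^\top C'\preceq D^2+\delta vv^\top=I$ and $\|C'\|_F^2\le H+\delta$. So $C'/\sqrt{1+\delta/H}$ is admissible in the definition of $\Phi$. By the triangle inequality in $\mathbb R^2$,

$$(1+\delta/H)\,\Phi^2\ge L(C'BA)^2\ge\Phi(DB)^2+\delta\rho(BA)^2\ge(1-\delta)^{1/r}\Phi^2+\delta\rho(BA)^2 .$$

Subtracting $\Phi^2$, dividing by $\delta$ and letting $\delta\to0$ gives

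$$\rho(BA)^2\le\Big(\frac1H+\frac1r\Big)\Phi^2\le\frac{\Phi^2}{16\pi\epsilon}. \tag{11}$$

*Step 3: the lower bound.* Now let $C$ attain $\Phi(B)$, and apply Theorem 4 to $BA$ with $W=C^\top C/2$. We have $L(W^{1/2}BA)^2=\Phi^2/2$, $\psi(W)\le2\operatorname{tr}W\le H$ and $nt^2\le H$. Thus $\alpha^2\ge n\Phi^2/(4\pi\epsilon)$. The second bound of Theorem 4, together with (11), gives

$$\mathrm{OPT}(A)\ge\mathrm{OPT}(BA)\ge\frac{n\Phi^2}{64\pi\epsilon}.$$

The first inequality holds because $B$ is a contraction.

*Step 4: the upper bound.* Every $W\in\mathcal W_N$ has $\operatorname{tr}W\le N\le H$, and $\Pi=\Pi B$. Hence $\Gamma_N(\Pi A)\le\Phi(\Pi)^2\le\Phi^2$. By Theorem 3 and (10), WRIS answers $\Pi A$ with error at most $5n\Phi^2/(4\epsilon)\le80\pi\cdot\mathrm{OPT}(A)$. ∎

## 6. Numerical Evaluation

The values in this section come from the formulas above. We ran no experiments on datasets.

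**Impact of the privacy budget.** Table 2 bounds the ratio of the error with one index to the optimal error. Entries are rounded up.

**Table 2. Guaranteed ratio to the optimum**

| Setting | $\epsilon=0.2$ | $\epsilon=0.5$ | $\epsilon=1$ | $\epsilon=2$ |
|---|---|---|---|---|
| All $A$ and $n$ (Theorem 5(a)) | 2.61 | 2.78 | 3.48 | 7.73 |
| All $A$, with $k/n\to0$ (Theorem 5(b)) | 1.02 | 1.11 | 1.48 | 3.99 |
| Also $\rho/L\to0$ (Theorem 6) | 1.01 | 1.04 | 1.17 | 1.68 |

**Impact of overlap.** Table 3 gives leading terms in units of $n/\epsilon^2$, for small $\epsilon$, large $n$ and large $d$. For prefixes, $\deg(j)=d+1-j$. For ranges, $\deg(j)=j(d+1-j)$.

**Table 3. Total squared error on three workloads**

| Categories | Solution 1 | WRI and the optimum |
|---|---|---|
| Every item in exactly $h$ categories | $h^2d^2$ | $hd^2$ |
| All prefixes of $d$ ordered items | $d^4/4$ | $4d^3/9$ |
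| All ranges of $d$ ordered items | $d^6/36$ | $\pi^2d^4/64$ |

## 7. Related Work

**Set-value Data and Index Sampling.** Ye et al. [1] introduced subset counting queries and the use of hidden indexes with dummies, samples and groups. They prove upper bounds for one category. Sampling uniformly a number of attributes proportional to $\epsilon$ is an established method for multidimensional data [12], and the user side of our protocols is a weighted form of it.

**Linear Query Workloads.** The closest general results are those of Edmonds, Nikolov and Ullman [4], Błasiok et al. [5], and Nikolov and Tang [6]. They cover arbitrary data domains, with the limitations described in Section 2.4. Nikolov and Tang also treat linear images of the cube computationally. They bound the covariance of unbiased mechanisms direction by direction, an idea that Theorem 2 also uses. For set-value data and squared error, our results admit biased and fully interactive competitors, hold at every population size, and identify the leading constant.

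**Interactive Lower Bounds.** Duchi and Rogers [8] determine the population rate for $A=I$ up to constants, using distributions with independent coordinates. Barnes, Chen and Özgür [9] bound the Fisher information of interactive transcripts and apply the van Trees inequality [17]. Steps 1 and 2 of Theorem 4 are a Gaussian version of their method. Our hard distribution uses hyperplane rounding [18], and the factor $2/\pi$ arises as in Nesterov's analysis of it [19]. The new step is to choose the prior and the rounding together, so that the lower bound is the dual (3) of the problem of designing an index distribution and a shrinkage matrix.

**Exact Constants.** Asi, Feldman and Talwar [10] prove that PrivUnit [11] is optimal among unbiased non-interactive protocols on the Euclidean ball. Recent work gives exact results for frequency estimation with one item per user [23], and for unbiased scalar means at high privacy [24]. Each of these treats one symmetric problem. Theorem 5(b) covers every workload, and its constant is exact in the limit of small $\epsilon$ and large $n$.

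## 8. Conclusion

For $\epsilon\le1$, one random index per user answers any workload of subset counting queries within a factor $3.5$ of the optimal squared error. For small $\epsilon$ and large populations it is asymptotically optimal, and the optimal error depends only on how many categories contain each item. For large budgets, other methods gain more than a constant factor only in $O(\epsilon)$ directions.

These guarantees are for worst-case sets. When sets are known to be small, protocols that clip or suppress, including CRIAD, can do better. We do not claim that the constants in Theorems 5(a) and 7 are sharp. We have shown that $\kappa$ is attained by weighted workloads, and leave open whether it is attained by $0/1$ workloads.

## References

[1] Q. Ye, L. Yu, K. Huang, X. Xiao, W. Liu, and H. Hu. From randomized response to randomized index: Answering subset counting queries with local differential privacy. arXiv:2504.17523, 2025.

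[2] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.

[3] J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Minimax optimal procedures for locally private estimation. *Journal of the American Statistical Association*, 2018.

[4] A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. In *STOC*, 2020.

[5] J. Błasiok, M. Bun, A. Nikolov, and T. Steinke. Towards instance-optimal private query release. In *SODA*, 2019.

[6] A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. In *ITCS*, 2024.

[7] R. McKenna, R. K. Maity, A. Mazumdar, and G. Miklau. A workload-adaptive mechanism for linear queries under local differential privacy. *PVLDB*, 2020.

[8] J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. In *COLT*, 2019.

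[9] L. P. Barnes, W.-N. Chen, and A. Özgür. Fisher information under local differential privacy. arXiv:2005.10783, 2020.

[10] H. Asi, V. Feldman, and K. Talwar. Optimal algorithms for mean estimation under local differential privacy. In *ICML*, 2022.

[11] A. Bhowmick, J. Duchi, J. Freudiger, G. Kapoor, and R. Rogers. Protection against reconstruction and its applications in private federated learning. arXiv:1812.00984, 2018.

[12] N. Wang, X. Xiao, Y. Yang, J. Zhao, S. C. Hui, H. Shin, J. Shin, and G. Yu. Collecting and analyzing multidimensional data with local differential privacy. In *ICDE*, 2019.

[13] S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 1965.

[14] J. Neyman. On the two different aspects of the representative method. *Journal of the Royal Statistical Society*, 1934.

[15] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

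[16] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 1980.

[17] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[18] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 1995.

[19] Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 1998.

[20] S. Asoodeh and H. Zhang. Contraction of locally differentially private mechanisms. arXiv:2210.13386, 2022.

[21] J. L. Hodges and E. L. Lehmann. Some problems in minimax point estimation. *Annals of Mathematical Statistics*, 1950.

[22] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 1978.

[23] M. Pan. Strict optimality of frequency and distribution estimation under local differential privacy. arXiv:2603.11523, 2026.

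[24] Exact minimax risk for locally private unbiased mean estimation in the high-privacy regime. arXiv:2612.46025.
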